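\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dv}{div}

\title{Optimal Sensitivity Preprocessing in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
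Cummings and Durfee showed that any real-valued function on databases can be replaced by one with prescribed individual sensitivities. The replacement is computed from subsets of the input, and it equals the original function whenever that function already obeys the bounds on those subsets. For vector-valued functions the bounds must in general be relaxed by a factor, called the stretch. For the $\ell_1$ norm in $d$ dimensions, the best stretch was known to lie between a constant and $d$.

We determine the optimal stretch for every finite-dimensional normed space: it is exactly the projection constant of the space. For both $\ell_1^d$ and $\ell_2^d$ this is $(1+o(1))\sqrt{2d/\pi}$, and lossless preprocessing is possible only when the unit ball is a parallelotope.

We also show that on databases of at most $n$ records the stretch stops growing with the dimension. Up to logarithmic factors,
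(1) the optimal stretch for $\ell_p^d$ with $1\le p\le 2$ is $\min\{\sqrt d,n^{1/3}\}$, and
(2) the optimal stretch for the worst norm is $\sqrt n$.
Our algorithms are deterministic and allow arbitrary individual sensitivities. Our lower bounds hold even with a single sensitivity parameter and full knowledge of the function.
\end{abstract}

\section{Introduction}

The basic way to release a statistic with differential privacy is to add noise in proportion to its sensitivity \cite{DMNS06}. Many statistics are stable on the databases that arise in practice, but have large or infinite sensitivity in the worst case. A standard remedy is to substitute a Lipschitz extension, which agrees with the statistic on well-behaved databases and has low sensitivity everywhere \cite{BBDS13,KNRS13,RS16}.

Cummings and Durfee \cite{CD20} made this remedy automatic for real-valued statistics. Suppose that each individual $i$ is assigned a bound $\Delta_i$. Call a database \emph{good} for $f$ if, within its subsets, removing individual $i$ never changes $f$ by more than $\Delta_i$. From query access to an arbitrary $f$, they compute a function $g$ that obeys the bounds everywhere and equals $f$ on every good database. The value $g(D)$ depends only on the values of $f$ on subsets of $D$. The construction rests on a special feature of the problem: the good databases are closed under deletion.

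Most statistics of interest are vectors, such as histograms, gradients and regression coefficients. Cummings and Durfee extended their construction to the $\ell_1$ norm in the plane. They showed that the intersection property behind it fails in three dimensions, and for the Euclidean norm already in two. In those cases they preprocess each coordinate separately, which multiplies the $\ell_1$ sensitivity by the dimension $d$. We call such a factor the \emph{stretch}; it multiplies the noise that is then added. Their counterexamples concern one greedy rule. They leave open whether a different rule could exploit deletion-closedness to achieve constant stretch in all dimensions.

In this work we settle the higher-dimensional problem. We find the exact optimal stretch for every norm. For the norms used by the Laplace and Gaussian mechanisms, we also find its joint dependence on the dimension and the database size, up to logarithmic factors.

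\subsection{Our Results}

For a finite-dimensional real normed space $X$, let $\sigma(X)$ be the optimal stretch of sensitivity preprocessing for $X$-valued functions. Let $\sigma_n(X)$ be the same quantity for databases of at most $n$ records. Definition~\ref{def:scheme} makes this precise.

\subsubsection*{The exact stretch of every norm}

The \emph{projection constant} $\lambda(X)$ is the least $\lambda$ such that every Banach space containing $X$ has a linear projection onto $X$ of norm at most $\lambda$.

\begin{theorem}\label{thm:exact}
For every $d$-dimensional normed space $X$,
\[
\sigma(X)=\lambda(X).
\]
Moreover, for every $\eps>0$ there is a constant $C_\eps$ such that $\sigma_n(X)\ge(1-\eps)\lambda(X)$ whenever $n\ge C_\eps d^5$.
\end{theorem}

Classical results on projection constants (Fact~\ref{fact:proj}) now answer the concrete questions. Stretch $\sqrt d$ suffices for every norm. Stretch $1$ is possible exactly when $X$ is isometric to $\ell_\infty^d$, which explains the exceptional status of $\ell_1^2$. In the two smallest cases where the construction of \cite{CD20} fails, and asymptotically, we get
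\[
\sigma(\ell_1^3)=\frac32,\qquad \sigma(\ell_2^2)=\frac4\pi,\qquad
\sigma(\ell_1^d)\sim\sigma(\ell_2^d)\sim\sqrt{2d/\pi}.
\]
The upper bound in Theorem~\ref{thm:exact} is a short combination of the scalar algorithm with a classical projection argument. The substance of the theorem is that nothing does better.

\subsubsection*{Dimension-free preprocessing}

When the dimension is large compared with the database, a different algorithm wins.

\begin{theorem}\label{thm:lp}
There are absolute constants $c,C>0$ such that for all $1\le p\le2$ and $n,d\ge2$,
\[
c\min\left\{\sqrt d,\ \Big(\frac{n}{\log^2 n}\Big)^{1/3}\right\}
\le\sigma_n(\ell_p^d)\le
C\min\left\{\sqrt d,\ (\theta n)^{1/3}\right\},
\qquad \theta=\min\Big\{\frac1{p-1},\log d\Big\}.
\]
\end{theorem}

In particular, Euclidean sensitivity can be preprocessed with stretch $O(n^{1/3})$ in any number of dimensions, and the exponent $1/3$ is optimal. Without an assumption on the norm the exponent changes.

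\begin{theorem}\label{thm:any}
There is an absolute constant $c>0$ such that for all $n\ge2$,
\[
c\sqrt{n/\log n}\le\sup_X\sigma_n(X)\le 8\sqrt n+5.
\]
\end{theorem}

\subsubsection*{Lower bounds for deletion-closed families}

Known obstructions to Lipschitz extension use a thin set, such as a net in a subspace. They do not apply directly to preprocessing, because a good database brings all of its subsets with it. One must define a Lipschitz function on all those subsets, including the many that are shared between databases with different values. This is itself an extension problem, and solving it must not help with the original one.

All three lower bounds come from a construction that achieves this (Theorem~\ref{thm:transfer}). A database encodes a position in a graph of large girth. Changing one record moves the position along one edge, while deleting records blurs it only within a tree. On a tree, an approximately Lipschitz function can be smoothed by averaging toward a root. The subsets of good databases will carry enough information to select a root, and the other databases will not. The construction loses only a factor $1+O(\eps)$ in stretch, and uses a number of records essentially linear in the range of the function. These two properties give the exact constant and the exact exponents.

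\subsection{Related Work}

\subsubsection*{Lipschitz extensions and black-box privacy}

The closest earlier lower bound is by Raskhodnikova and Smith \cite{RS16}. They proved that extension from bounded-degree graphs, a deletion-closed family, into $\ell_1^3$ or $\ell_2^2$ needs stretch at least some absolute constant greater than $1$. They also recorded the coordinatewise upper bounds $d$ for $\ell_1^d$ and $\sqrt d$ for $\ell_2^d$. Constant stretch is known for particular vector-valued functions, including degree lists \cite{RS16} and sums of vectors on the edges of a graph \cite{ASSSU26}. Our use of a strongly convex objective to select a stable value follows the idea in \cite{RS16}, with a different objective.

Enforcing a claimed sensitivity bound on a black-box function goes back to Jha and Raskhodnikova \cite{JR13}. Kohli and Laskowski \cite{KL23} and Linder, Raskhodnikova, Smith and Steinke \cite{LRSS25} give private algorithms that query only large subsets of the input. We borrow from them the ideas of using a closest stable subset and of averaging over a threshold. Afzali, Ashtiani and Smith \cite{AAS26} treat vector-valued functions without a claimed bound, with a convex-hull accuracy guarantee. The last three works construct private mechanisms. Our lower bounds concern low-sensitivity functions, and do not bound the error of arbitrary private mechanisms. Indeed, pure private mechanisms can always be extended at a factor $2$ in privacy \cite{BCSZ18}.

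\subsubsection*{Extension theory}

For extension from \emph{arbitrary} subsets of \emph{arbitrary} metric spaces into $X$, the optimal loss is $\lambda(X)$; see Lindenstrauss \cite{Lin64} and Rieffel \cite{Rie06}. Theorem~\ref{thm:exact} says that deletion-closed families of polynomial-size databases already realize this worst case. The graphs that we feed into our construction adapt known examples: the discretized subspaces of $\ell_1$ of Johnson and Lindenstrauss \cite{JL84} (see also \cite{MM16}), and the expander example of Naor and Rabani \cite{NR17}. Recording a position by the parities of traversed edges is the homology cover used in \cite{AGS12,Ost12}. The cycle space of a graph of large girth is also used for extension lower bounds in \cite{CMMV26}. None of these examples is closed under deletion.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:proj} and~\ref{sec:free} give the algorithms. Section~\ref{sec:transfer} shows how to encode graphs as databases, and Section~\ref{sec:lower} derives the lower bounds and completes the proofs of the main theorems. Section~\ref{sec:future} lists open problems. Four routine facts are proved in Appendix~\ref{app}.

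\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{CD20}. A database $D$ is a finite set of records, with at most one record $x_i$ from each individual $i$. Records may come from any domain. A data universe $\cD$ is a family of databases closed under taking subsets, and $D-x_i$ is $D$ with $x_i$ removed. Each individual has a parameter $\Delta_i>0$, and we write $\Delta(S)=\sum_{x_i\in S}\Delta_i$. Throughout, $X$ is a nonzero finite-dimensional real normed space, and $\log$ has base $2$.

\begin{definition}[Good database]
A database $D$ is \emph{good} for $f:\cD\to X$ if $\norm{f(S)-f(S-x_i)}\le\Delta_i$ whenever $x_i\in S\subseteq D$.
\end{definition}

\begin{definition}[Preprocessing scheme]\label{def:scheme}
A \emph{preprocessing scheme for $X$ with stretch $L$} assigns to each universe $\cD$, parameters $\{\Delta_i\}$ and function $f:\cD\to X$ a function $g:\cD\to X$ with three properties.
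\begin{enumerate}
\item \emph{Sensitivity:} $\norm{g(D)-g(D-x_i)}\le L\Delta_i$ for all $x_i\in D\in\cD$.
\item \emph{Exactness:} $g(D)=f(D)$ for every good $D$.
\item \emph{Locality:} $g(D)$ is determined by $D$, the parameters of its individuals, and the values of $f$ on subsets of $D$.
\end{enumerate}
We let $\sigma(X)$ be the infimum of the achievable $L$. We let $\sigma_n(X)$ be the infimum when all databases have at most $n$ records. Clearly $1\le\sigma_n(X)\le\sigma(X)$.
\end{definition}

Let $\opt_D(f)$ be the minimum of $\max_{S\subseteq D}\norm{f(S)-f^*(S)}$ over all functions $f^*$ for which $D$ is good. It is zero exactly when $D$ is good for $f$.

\begin{theorem}[{\cite[Theorem 3.3 and Lemma 4.2]{CD20}}]\label{thm:cd}
There is a preprocessing scheme for $\R$ with stretch $1$. It satisfies $g(\emptyset)=f(\emptyset)$ and $|g(D)-f(D)|\le2\opt_D(f)$ for every $D$.
\end{theorem}

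\begin{fact}[Projection constants; see \cite{TJ89}]\label{fact:proj}
Let $\dim X=d$.
\begin{enumerate}
\item $\lambda(X)$ is the supremum, over finite-dimensional $Y\supseteq X$, of the least norm of a projection from $Y$ onto $X$.
\item $\lambda(X)\le\sqrt d$ \cite{KS71}, and $\lambda(X)=1$ if and only if $X$ is isometric to $\ell_\infty^d$ \cite{Nac50}.
\item $\lambda(\ell_1^d)=\E|s_1+\dots+s_d|$ for independent uniform signs, and $\lambda(\ell_2^d)=d\,\E|u_1|$ for $u$ uniform on the unit sphere \cite{Gru60,Rut65}.
\end{enumerate}
\end{fact}

\section{Preprocessing by Projection}\label{sec:proj}

Our first algorithm preprocesses a redundant family of linear measurements of $f$. The resulting numbers need not be the measurements of any vector, so we decode them with a linear map of small norm.

\begin{theorem}\label{thm:proj}
Let $\Phi$ be a set of linear functionals on $X$ of norm at most $1$. Let $P:\ell_\infty(\Phi)\to X$ be a bounded linear map with $P\big((\phi(y))_{\phi\in\Phi}\big)=y$ for all $y\in X$. Let $g_\phi$ be the result of applying Theorem~\ref{thm:cd} to $\phi\circ f$. Then
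\[
g(D)=P\big((g_\phi(D))_{\phi\in\Phi}\big)
\]
is a preprocessing scheme with stretch $\norm P$, and $\norm{g(D)-f(D)}\le2\norm P\opt_D(f)$ for every $D$. In particular $\sigma(X)\le\lambda(X)$.
\end{theorem}

\begin{proof}
The vector $(g_\phi(D))_\phi$ is bounded by $\norm{f(\emptyset)}+\Delta(D)$, so $g$ is well defined, and it is local. Removing $x_i$ changes each coordinate by at most $\Delta_i$, which gives the stretch. Since $\opt_D(\phi\circ f)\le\opt_D(f)$, each coordinate is within $2\opt_D(f)$ of $\phi(f(D))$. This gives the error bound, and hence exactness. Finally, if $\Phi$ is the whole dual unit sphere, then $y\mapsto(\phi(y))_\phi$ is an isometric embedding, so $P$ can be chosen with norm at most $\lambda(X)$.
\end{proof}

\begin{remark}
For $\ell_1^d$, stretch $\sqrt d$ needs fewer than $2d$ scalar calls. Let $N\in[d,2d)$ be a power of two, and let $J$ consist of $d$ columns of an $N\times N$ Hadamard matrix. Take the rows of $J$ as $\Phi$, and take $P=J^{\top}/N$. Then $\norm{Pz}_1\le\sqrt d\norm{Pz}_2\le\sqrt{d/N}\norm z_2\le\sqrt d\norm z_\infty$.
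\end{remark}

\section{Dimension-Free Preprocessing}\label{sec:free}

This section proves the upper bounds that depend on $n$. Say that $X$ is \emph{$\mu$-convex}, for $0<\mu\le1$, if
\begin{equation}\label{eq:convex}
\norm{\frac{y+z}2}^2\le\frac{\norm y^2+\norm z^2}2-\frac\mu4\norm{y-z}^2\qquad\text{for all }y,z\in X.
\end{equation}
For $1<p\le2$, the space $\ell_p^d$ is $(p-1)$-convex \cite{BCL94}.

\begin{theorem}\label{thm:free}
For every $X$ we have $\sigma_n(X)\le8\sqrt n+5$. If $X$ is $\mu$-convex, then $\sigma_n(X)\le30(n/\mu)^{1/3}$.
\end{theorem}

We measure how far $D$ is from being good by
\[
\kappa(D)=\min\{\Delta(D\setminus S): S\subseteq D\text{ is good}\}.
\]
Let $D^*$ be a minimizer, with ties broken by a fixed rule. Subsets of good databases are good, so
\begin{equation}\label{eq:kappa}
\kappa(D-x_i)\le\kappa(D)\le\kappa(D-x_i)+\Delta_i .
\end{equation}
Also, passing through $S\cap S'$ shows that any two good subsets $S,S'$ of $D$ satisfy
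\begin{equation}\label{eq:two}
\norm{f(S)-f(S')}\le\Delta(D\setminus S)+\Delta(D\setminus S').
\end{equation}
We first show that it is enough to control the effect of records whose parameter is not much smaller than $\kappa(D)$. We then give a rule that does so.

\subsection{Discarding light records}

\begin{lemma}\label{lem:light}
Let $m>0$ and $L_0\ge 1$. Suppose that $g_0:\cD\to X$ is local and satisfies
\begin{enumerate}
\item[(a)] $\norm{g_0(D)-f(D^*)}\le c_0\kappa(D)$ for every $D$, and
\item[(b)] $\norm{g_0(D)-g_0(D-x_i)}\le L_0\Delta_i$ whenever $\kappa(D)\le m\Delta_i$.
\end{enumerate}
Put $D^t=\{x_j\in D:\Delta_j\ge t\}$, and let $g(D)$ be the average of $g_0(D^t)$ over $t$ uniform in $[\kappa(D)/m,\,2\kappa(D)/m]$. On databases of at most $n$ records, $g$ is a preprocessing scheme with stretch $L_0+4c_0+4+8n/m$.
\end{lemma}

\begin{proof}
Locality is clear. If $D$ is good, then $t=0$, and (a) gives $g(D)=f(D)$.

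Let $D'=D-x_i$, $\kappa=\kappa(D)$ and $\kappa'=\kappa(D')$. If $\kappa=0$, both databases are good and there is nothing to prove. Otherwise we pass from $g(D)$ to $g(D')$ in two steps.

First replace $D^t$ by $(D')^t$, keeping the distribution of $t$. The two sets differ only if $\Delta_i\ge t$. In that case $\kappa(D^t)\le\kappa\le mt\le m\Delta_i$, so by (b) this step costs at most $L_0\Delta_i$.

Next change the distribution of $t$ to the one for $D'$. The total variation distance between the two distributions is
\[
1-\frac{\max\{2\kappa'-\kappa,0\}}{\kappa}\le\frac{2(\kappa-\kappa')}\kappa\le\frac{2\Delta_i}\kappa .
\]
For $t\le2\kappa/m$, the good set $((D')^t)^*$ omits weight at most $\kappa+2n\kappa/m$ from $D'$. By (a) and \eqref{eq:two}, the values $g_0((D')^t)$ for these $t$ form a set of diameter at most $(2c_0+2+4n/m)\kappa$. So the second step costs at most $(4c_0+4+8n/m)\Delta_i$.
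\end{proof}

\subsection{A stable center for uniformly convex norms}

The rule $g_0(D)=f(D^*)$ can jump by about $\kappa(D)$ when one record is removed. For a $\mu$-convex norm we reduce the jump to about $\sqrt{\kappa(D)\Delta_i}$, by taking a center of the values of all the good subsets and discounting the distant ones.

\begin{definition}[Discounted center]
The \emph{discounted center} of $D$ is the minimizer $g_0(D)$ of
\[
\Psi_D(y)=\max_{S\subseteq D\text{ good}}\Big(\norm{y-f(S)}^2-4\Delta(D\setminus S)^2\Big).
\]
\end{definition}

The function $\Psi_D$ is continuous and coercive, and it inherits the midpoint inequality \eqref{eq:convex}. Comparing a minimizer with its midpoint with $y$ gives
\begin{equation}\label{eq:growth}
\Psi_D(y)\ge\Psi_D(g_0(D))+\frac\mu2\norm{y-g_0(D)}^2 .
\end{equation}
In particular the minimizer is unique.

\begin{lemma}\label{lem:center}
If $X$ is $\mu$-convex, then the discounted center satisfies $\norm{g_0(D)-f(D^*)}\le2\kappa(D)$ and
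\[
\norm{g_0(D)-g_0(D-x_i)}^2\le\frac{50}\mu\,(\kappa(D)+\Delta_i)\,\Delta_i .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:two}, $\norm{f(D^*)-f(S)}\le2\Delta(D\setminus S)$ for every good $S\subseteq D$. Hence $\Psi_D(g_0(D))\le\Psi_D(f(D^*))\le0$. The term $S=D^*$ now gives the first claim.

Let $D'=D-x_i$, $y=g_0(D)$, $y'=g_0(D')$ and $k=\kappa(D)+\Delta_i$. Both $\Psi_D$ and $\Psi_{D'}$ are everywhere at least $-4k^2$. We will use twice that
\begin{equation}\label{eq:active}
(3k+j)^2-4j^2\ge-4k^2\quad\text{implies}\quad j\le4k .
\end{equation}

Let $S$ attain $\Psi_D(y')$, and let $j=\Delta(D\setminus S)$. The first claim for $D'$ and \eqref{eq:two} give $\norm{y'-f(S)}\le3k+j$. So $j\le4k$ by \eqref{eq:active}, and $\norm{y'-f(S)}\le7k$. The set $S\cap D'$ is good, it omits weight at most $j$ from $D'$, and its value is within $\Delta_i$ of $f(S)$. Therefore
\[
\Psi_{D'}(y')\ge\Psi_D(y')-14k\Delta_i .
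\]

Now let $S$ attain $\Psi_{D'}(y)$, and let $j=\Delta(D'\setminus S)$. Then $\norm{y-f(S)}\le3\kappa(D)+j+\Delta_i\le3k+j$, so again $j\le4k$. Using the same $S$ in $\Psi_D$ gives
\[
\Psi_D(y)\ge\Psi_{D'}(y)-4\big((j+\Delta_i)^2-j^2\big)\ge\Psi_{D'}(y)-36k\Delta_i .
\]
Applying \eqref{eq:growth} to both databases,
\[
\mu\norm{y-y'}^2\le\Psi_D(y')-\Psi_D(y)+\Psi_{D'}(y)-\Psi_{D'}(y')\le50k\Delta_i.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
For general $X$, take $g_0(D)=f(D^*)$. By \eqref{eq:kappa} and \eqref{eq:two}, Lemma~\ref{lem:light} applies with $c_0=0$ and $L_0=2m+1$. The choice $m=2\sqrt n$ gives stretch $8\sqrt n+5$.

For $\mu$-convex $X$, put $m=(\mu n^2)^{1/3}$, so that $\sqrt{m/\mu}=n/m=(n/\mu)^{1/3}$. If $m<1$, this quantity exceeds $n$ and the first bound suffices. If $m\ge1$, take the discounted center. By Lemma~\ref{lem:center} we may use $c_0=2$ and $L_0=10\sqrt{m/\mu}$. The stretch is then at most $18(n/\mu)^{1/3}+12\le30(n/\mu)^{1/3}$.
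\end{proof}

\section{Encoding Graphs as Databases}\label{sec:transfer}

In this section we show that a preprocessing scheme can smooth any approximately Lipschitz function on a graph of degree at most three. Distances between different components of a graph are infinite.

\begin{theorem}\label{thm:transfer}
For each $0<\eps\le1/10$ there is $C_\eps\ge1$ with the following property. Let $h\ge1$ and $B\ge2$. Let $G$ be a finite simple graph of maximum degree at most $3$, and let $\psi:V(G)\to X$ satisfy
\[
\norm{\psi(v)}\le B,\qquad\norm{\psi(v)-\psi(w)}\le\dist(v,w)+h\qquad\text{for all }v,w .
\]
If $n\ge C_\eps(B+h\log B)$ and $L>\sigma_n(X)$, then there is $\bar g:V(G)\to X$ such that
\begin{align*}
\norm{\bar g(v)-\bar g(w)}&\le(1+10\eps)L&&\text{for every edge }vw,\\
\norm{\bar g(v)-\psi(v)}&\le C_\eps Lh\log B&&\text{for every vertex }v .
\end{align*}
\end{theorem}

We may treat components separately, so assume that $G$ is connected. We first encode vertices as databases. Next we show that a database with deletions still determines a point of the graph, and that in a suitable deletion-closed family it also determines a random root. Finally we define $f$ on that family and apply the scheme. The parameters are
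\begin{gather*}
K=\lceil B/\eps\rceil,\qquad \ell=3h/\eps,\qquad \eta=\frac{\eps}{4(\ell+3h)},\qquad r=\Big\lceil\frac{\ln(4K)}\eta\Big\rceil,\\
\rho=\lceil2K/\eps\rceil,\qquad T=2\rho+8r,\qquad\beta=1+3\eps .
\end{gather*}
Thus $r=O_\eps(h\log B)$ and $T=O_\eps(B+h\log B)$. Taking $C_\eps$ large, we have $n\ge132^{1/\eps}T$.

\subsection{The encoding}

A \emph{cover} of $G$ is a graph $H$ with a homomorphism onto $G$ that is bijective on the edges at each vertex. The next two facts are proved in the appendix.

\begin{fact}\label{fact:cover}
Every finite connected simple graph has finite connected covers of arbitrarily large (possibly infinite) girth.
\end{fact}

\begin{fact}\label{fact:color}
If $n\ge132^{1/\eps}T$, then the edges of any finite graph of maximum degree at most $3$ can be colored from $[n]$ so that every subtree with $t\le T$ edges has at least $(1-\eps)t$ distinct colors.
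\end{fact}

Fix a finite connected cover $H=(V,E)$ of $G$ of girth greater than $5T$, and color it by Fact~\ref{fact:color}. From now on $\dist$ is the distance in $H$, with each edge viewed as a unit segment. Each ball of radius at most $T$ about a vertex is a tree whose path metric agrees with $\dist$. Lift $\psi$ to $V$ and extend it linearly along edges. The covering map does not increase distances, so for all points $p,q$ of $H$,
\begin{equation}\label{eq:coarse}
\norm{\psi(p)}\le B,\qquad\norm{\psi(p)-\psi(q)}\le\dist(p,q)+3h .
\end{equation}

For $\xi\in\F_2^E$, let $\partial\xi\in\F_2^V$ list the parities of the degrees in the edge set $\xi$. Fix a vertex $o$, and put
\[
\Omega_v=\{\xi\in\F_2^E:\partial\xi=\mathbf 1_o+\mathbf 1_v\}.
\]
These sets are nonempty because $H$ is connected. There are $n$ individuals, one for each color. In the database $D_\xi$, the record of individual $i$ is the restriction of $\xi$ to the edges of color $i$. The universe $\cD$ consists of all subsets of the databases $D_\xi$ with $\xi\in\bigcup_v\Omega_v$. For an edge $e=vw$, the map $\xi\mapsto\xi+\mathbf 1_e$ is a bijection from $\Omega_v$ to $\Omega_w$, and it changes the record of exactly one individual.

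For $S\in\cD$, let $k(S)=n-|S|$ be the number of missing individuals. Say that $S$ \emph{lies under} $v$ if $S\subseteq D_\xi$ for some $\xi\in\Omega_v$. A set may lie under many vertices, so our definitions must not depend on a choice of one. We base them on the cost
\[
c_S(w)=\min_{\xi\in\Omega_w}|S\setminus D_\xi| .
\]
If $S'$ is obtained by deleting one record from $S$, then
\begin{equation}\label{eq:cost}
c_S(w)-1\le c_{S'}(w)\le c_S(w).
\end{equation}
Write $\delta(p,q)=\min\{\dist(p,q),T\}$, which is also a metric.

\begin{lemma}\label{lem:path}
Let $S$ lie under $v$, and let $w\in V$. There is a path from $v$ to $w$ that uses at most $c_S(w)$ colors other than those of the missing individuals. Consequently
\begin{equation}\label{eq:far}
c_S(w)\ge(1-\eps)\,\delta(v,w)-k(S).
\end{equation}
\end{lemma}

\begin{proof}
Let $S\subseteq D_\xi$ with $\xi\in\Omega_v$, and let $\xi'\in\Omega_w$ attain $c_S(w)$. Since $\partial(\xi+\xi')=\mathbf 1_v+\mathbf 1_w$, the edge set $\xi+\xi'$ contains a path from $v$ to $w$. If color $i$ occurs on it, then $D_\xi$ and $D_{\xi'}$ differ at individual $i$. So either $i$ is missing from $S$, or its record belongs to $S\setminus D_{\xi'}$. For \eqref{eq:far}, apply Fact~\ref{fact:color} to the first $\delta(v,w)$ edges of the path.
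\end{proof}

\subsection{Recovering a position after deletions}

Crossing an edge takes one deletion and one insertion. To avoid losing a constant factor, we therefore need a position that moves by only about half an edge per deletion. For $S\in\cD$ and a point $p$ of $H$, define
\[
\varphi_S(p)=\max_{w\in V}\big(\delta(p,w)-\beta c_S(w)\big).
\]

\begin{lemma}\label{lem:pointer}
Let $S$ lie under $v$, with $k(S)\le K$. Then $\varphi_S$ has a unique minimizer $\pi(S)$, and $\dist(\pi(S),v)\le2k(S)$. If $S'$ is obtained by deleting one record from $S$ and $k(S')\le K$, then $\dist(\pi(S),\pi(S'))\le\beta/2$.
\end{lemma}

\begin{proof}
We have $\beta(1-\eps)\ge1+\eps$ and $\beta\le2$. So \eqref{eq:far} and the triangle inequality give
\begin{equation}\label{eq:term}
\delta(p,w)-\beta c_S(w)\le\delta(p,v)-\eps\,\delta(v,w)+2k(S).
\end{equation}
Hence $\varphi_S(v)\le2k(S)$. The term $w=v$ gives $\varphi_S(p)\ge\delta(p,v)$. Minimizers exist by compactness, and it follows that all of them are within distance $2k(S)$ of $v$.

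Let $U$ be the ball of radius $\rho$ about $v$. By \eqref{eq:term}, the term of any $w\notin U$ is at most the term of $v$. So on the tree $U$,
\[
\varphi_S(p)=\max_{w\in V\cap U}\big(\dist(p,w)-\beta c_S(w)\big).
\]
Let $\pi$ be a minimizer, and let $p\in U$ be another point. Some $w$ attaining this maximum at $\pi$ must have $\pi$ on its path to $p$. Otherwise a small move from $\pi$ toward $p$ would decrease every maximal term. For this $w$ we have $\dist(p,w)=\dist(p,\pi)+\dist(\pi,w)$, and so
\begin{equation}\label{eq:vee}
\varphi_S(p)\ge\varphi_S(\pi)+\dist(p,\pi).
\end{equation}
This proves uniqueness.

The set $S'$ also lies under $v$, and $\varphi_S\le\varphi_{S'}\le\varphi_S+\beta$ by \eqref{eq:cost}. Write $\pi'=\pi(S')$. Applying \eqref{eq:vee} to $S$ and to $S'$,
\[
2\dist(\pi,\pi')\le\big(\varphi_S(\pi')-\varphi_{S'}(\pi')\big)+\big(\varphi_{S'}(\pi)-\varphi_S(\pi)\big)\le\beta.\qedhere
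\]
\end{proof}

\subsection{Selecting a root}

Choose a maximal set of vertices with pairwise distances greater than $8r$, and call them \emph{roots}. Every vertex is within distance $8r$ of a root. Let
\[
\cF=\{S\in\cD: S\text{ lies under some root}\}.
\]
This family is closed under deletion, and we will make all of its members good. Let $N(S)$ be the set of roots $a$ with $c_S(a)\le r$.

\begin{lemma}\label{lem:list}
Let $S$ lie under $v$, with $k(S)\le K$. Then every root in $N(S)$ is within distance $T$ of $v$, and $|N(S)|\le2K$.
\end{lemma}

\begin{proof}
For $a\in N(S)$, inequality \eqref{eq:far} gives $\delta(v,a)\le(K+r)/(1-\eps)<T$, which is the first claim.

Suppose that $N(S)$ contains $j=\lfloor K/r\rfloor+2$ roots. The union of their paths from Lemma~\ref{lem:path} is connected and uses at most $K+rj$ colors. The balls of radius $4r$ about these roots are disjoint. Since $j\ge2$, each ball contains at least $4r+1$ vertices of the union. So the union contains a subtree with $4rj\le4K+8r\le T$ edges. By Fact~\ref{fact:color}, this subtree has at least $2rj$ colors. Hence $rj\le K$, contradicting the choice of $j$. Thus $|N(S)|\le K+1\le2K$.
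\end{proof}

For $S\in\cF$ with $k(S)\le K$, give each root $a$ the weight
\[
\omega_S(a)=\max\Big\{e^{-\eta c_S(a)}-\frac1{4K},\,0\Big\}.
\]
By the choice of $r$, the weights vanish outside $N(S)$. Some root has cost zero, so the total weight $Z_S$ is at least $1/2$. This is the only step that needs $S\in\cF$. Let $\nu_S=\omega_S/Z_S$.

\begin{lemma}\label{lem:tv}
If $S'$ is obtained by deleting one record from $S\in\cF$ and $k(S')\le K$, then the total variation distance between $\nu_S$ and $\nu_{S'}$ is at most $2\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:cost}, every $a\in N(S')$ satisfies
\[
0\le\omega_{S'}(a)-\omega_S(a)\le\eta e^{-\eta c_{S'}(a)}\le\eta\Big(\omega_{S'}(a)+\frac1{4K}\Big),
\]
and both weights vanish at all other roots. Summing and using Lemma~\ref{lem:list} gives $Z_{S'}-Z_S\le\eta(Z_{S'}+1/2)\le2\eta Z_{S'}$. Therefore $\nu_{S'}\ge(Z_S/Z_{S'})\,\nu_S\ge(1-2\eta)\,\nu_S$ pointwise.
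\end{proof}

\subsection{The function on the good databases}

Let $a$ be a root, and let $p$ be a point within distance $2T$ of $a$. Let $\gamma$ follow the unique shortest path from $p$ to $a$ at unit speed, and then remain at $a$. Define
\[
\psi_a(p)=\frac1\ell\int_0^\ell\psi(\gamma(t))\,dt .
\]

\begin{lemma}\label{lem:chart}
We have $\norm{\psi_a(p)}\le B$ and $\norm{\psi_a(p)-\psi(p)}\le\ell+3h$. If $a,p,q$ lie in a common ball of radius $T$ about a vertex, then $\norm{\psi_a(p)-\psi_a(q)}\le(1+\eps)\dist(p,q)$.
\end{lemma}

\begin{proof}
The first two bounds follow from \eqref{eq:coarse}. If $q=\gamma(s)$ with $s\le\dist(p,a)$, then
\[
\norm{\psi_a(p)-\psi_a(q)}=\frac1\ell\norm{\int_0^s\big(\psi(\gamma(t))-\psi(\gamma(t+\ell))\big)\,dt}\le\frac{s(\ell+3h)}\ell=(1+\eps)s .
\]
In general, the paths from $p$ and $q$ to $a$ merge at a point on the path between $p$ and $q$, because the ball is a tree. Apply the bound on each side of that point.
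\end{proof}

For $S\in\cF$ with $k(S)\le K$, define
\[
f(S)=\Big(1-\frac{k(S)}K\Big)\sum_a\nu_S(a)\,\psi_a(\pi(S)),
\]
and set $f(S)=0$ for all other $S\in\cD$. Give every individual the parameter $\Delta=\frac12+5\eps$.

\begin{lemma}\label{lem:good}
Every member of $\cF$ is good for $f$.
\end{lemma}

\begin{proof}
As $\cF$ is closed under deletion, it suffices to compare $S\in\cF$ with a set $S'$ obtained by deleting one record. If $k(S)\ge K$, both values are zero. Otherwise $k(S')\le K$. Let $S$ lie under $v$. By Lemmas~\ref{lem:pointer} and~\ref{lem:list}, the points $\pi(S)$ and $\pi(S')$ and all roots of positive weight lie in the ball of radius $T$ about $v$.

Change the three ingredients of $f$ one at a time. Changing the scalar factor costs at most $B/K\le\eps$. Changing $\pi(S)$ to $\pi(S')$ costs at most $(1+\eps)\beta/2$, by Lemmas~\ref{lem:pointer} and~\ref{lem:chart}. The vectors $\psi_a(\pi(S'))$ form a set of diameter at most $2(\ell+3h)$, so by Lemma~\ref{lem:tv} changing $\nu_S$ to $\nu_{S'}$ costs at most $4\eta(\ell+3h)=\eps$. The total is at most $2\eps+(1+\eps)(1+3\eps)/2\le\Delta$.
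\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}

\begin{proof}
Apply a scheme with stretch $L$ to $f$, obtaining $g$. For $v\in V$, let $\hat g(v)$ be the average of $g(D_\xi)$ over $\xi\in\Omega_v$. For an edge $e=vw$, the bijection $\xi\mapsto\xi+\mathbf 1_e$ pairs databases that differ by one deletion and one insertion. Hence
\[
\norm{\hat g(v)-\hat g(w)}\le2L\Delta=(1+10\eps)L .
\]

If $a$ is a root and $\xi\in\Omega_a$, then $D_\xi$ is good and $\pi(D_\xi)=a$. By exactness and Lemma~\ref{lem:chart}, $\norm{\hat g(a)-\psi(a)}\le\ell+3h$. Every vertex $v$ is within distance $8r$ of a root, so
\[
\norm{\hat g(v)-\psi(v)}\le8r(1+10\eps)L+(\ell+3h)+(8r+3h)=O_\eps(Lh\log B).
\]

Finally, for $v\in V(G)$, let $\bar g(v)$ be the average of $\hat g$ over the vertices of $H$ that cover $v$. The lifts of an edge of $G$ form a perfect matching between the two fibers, and $\psi$ is constant on each fiber. So both bounds pass to $\bar g$.
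\end{proof}

\section{Optimality of the Stretch}\label{sec:lower}

It remains to exhibit functions on graphs that cannot be smoothed. For Theorems~\ref{thm:exact} and~\ref{thm:lp} they are linear maps on a discretized subspace, and the obstruction is a trace. For Theorem~\ref{thm:any} the obstruction is expansion.

\subsection{A lower bound from traces}

\begin{lemma}\label{lem:trace}
Let $\dim X=d$ and $0<\eps\le1/10$. Let $q_1,\dots,q_M$ be nonzero linear functionals on $X$, and let $W:X\to X$ be a linear map with
\[
\norm{Wy}\le\sum_{j=1}^M|q_j(y)|\qquad\text{for all }y\in X .
\]
Put $s=\sum_j\norm{q_j}$, $\Lambda=\tr(W)/s$ and $\Gamma=2+Md\norm W/s$. Then $\sigma_n(X)\ge(1-12\eps)\Lambda$ for all $n\ge C'_\eps\Gamma\log^2\Gamma$, where $C'_\eps$ depends only on $\eps$.
\end{lemma}

\begin{proof}
We may assume that $\sigma_n(X)<\Lambda$. Fix any $L\in(\sigma_n(X),\Lambda]$. Let $\tau=d\norm W/\tr W$. Then $\tau\ge1$, $\Lambda\ge1$ and $\Gamma=2+\tau\Lambda M$. Put
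\[
k=\lceil\log(2M)\rceil,\qquad w=\lceil2k/\eps\rceil,\qquad h=4wM,\qquad B=\frac n{2C_\eps},\qquad A=C_\eps Lh\log B,
\]
with $C_\eps$ from Theorem~\ref{thm:transfer}. Then $\tau(A+h)=O_\eps(\Gamma\log\Gamma\log B)$. If $C'_\eps$ is large enough, it follows that $B\ge2$ and
\begin{equation}\label{eq:small}
\tau(A+h)\le\eps B .
\end{equation}
In particular $h\log B\le B$, so $n\ge C_\eps(B+h\log B)$.

\paragraph{The graph.}
Write $Qy=(q_1(y),\dots,q_M(y))$, and let $U\subseteq X$ be the closed ball of radius $R=B/(w\norm W)$ about the origin. Let $\mathcal Z$ be the finite set of $z\in\Z^M$ with $\norm{z-Qy}_\infty\le1$ for some $y\in U$. For each such $z$, choose one such point $y_z$.

For each $z\in\mathcal Z$, take a binary tree of depth $k$, and reserve one leaf for each of the $2M$ lattice directions. Whenever $z,z'\in\mathcal Z$ are lattice neighbors, join the corresponding leaves by a path of length $w$. The resulting graph $G$ has maximum degree at most $3$. Label each tree vertex by its lattice point, and each interior vertex of a path by the lattice point at either end. On a vertex labeled $z$, set $\psi=wWy_z$. Then $\norm\psi\le B$.

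A walk between vertices $v,v'$ labeled $z,z'$ must fully traverse at least $\norm{z-z'}_1-2$ of the joining paths. Therefore
\[
\norm{\psi(v)-\psi(v')}\le w\norm{Qy_z-Qy_{z'}}_1\le w\big(\norm{z-z'}_1+2M\big)\le\dist(v,v')+h .
\]
Let $\bar g$ be given by Theorem~\ref{thm:transfer}, and let $F(z)$ be $1/w$ times its value at the top vertex of the tree of $z$. Then $\norm{F(z)-Wy_z}\le A/w$. The top vertices of neighboring trees are at distance at most $w+2k\le(1+\eps)w$. So between lattice neighbors $F$ changes by at most $L'=(1+\eps)(1+10\eps)L$.

\paragraph{The trace.}
Every unit lattice cell that meets $QU$ has all of its corners in $\mathcal Z$. Extend $F$ multilinearly to these cells, so that $\norm{\partial_jF}\le L'$ in their interiors. Define $u(y)=F(Qy)$ for $y\in U$. The map $u$ is Lipschitz. Each $q_j$ is nonzero, so $Qy$ is interior to a cell for almost every $y$. At such points
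\begin{equation}\label{eq:div}
\dv u(y)=\sum_{j=1}^Mq_j\big(\partial_jF(Qy)\big)\le L's .
\end{equation}
Each corner $z$ of a cell containing $Qy$ has $\norm{Wy_z-Wy}\le\norm{Qy_z-Qy}_1\le2M$. So the error $e(y)=Wy-u(y)$ has norm at most $A'=(A+h)/w$ on $U$.

Fix any Euclidean structure on $X$, and let $\mathbf n(y)$ be the outer unit normal of $U$, which is defined almost everywhere on $\partial U$. The point $(R/A')e(y)$ lies in the convex set $U$, so $\langle e(y),\mathbf n(y)\rangle\le(A'/R)\langle y,\mathbf n(y)\rangle$. Two applications of the divergence theorem give
\[
\frac1{\operatorname{vol}U}\int_U\dv e\le\frac{dA'}R=\frac{\tau(A+h)}B\,\tr W\le\eps\tr W,
\]
where the last step is \eqref{eq:small}. On the other hand, \eqref{eq:div} gives $\dv e\ge\tr W-L's$ almost everywhere. So $L'\ge(1-\eps)\Lambda$, and hence $L\ge(1-12\eps)\Lambda$. Now let $L$ decrease to $\sigma_n(X)$.
\end{proof}

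\subsection{Proof of Theorem~\ref{thm:exact}}

We need the classical trace duality between projection constants and $1$-summing norms (see \cite{TJ89}). We include a short proof of the direction that we use.

\begin{lemma}\label{lem:dual}
For every $\eps>0$ there are a finitely supported distribution on functionals $\phi$ of norm $1$ and a linear map $W:X\to X$ such that $\tr W\ge(1-\eps)\lambda(X)$ and $\norm{Wy}\le\E|\phi(y)|$ for all $y$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:proj}, choose a finite-dimensional $Y\supseteq X$ for which the least norm $\lambda'$ of a projection onto $X$ is at least $(1-\eps)\lambda(X)$. In the space of operators from $Y$ to $X$, the projections form a coset $P_0+\mathcal N$, where $\mathcal N$ consists of the operators that vanish on $X$. By the Hahn--Banach theorem, some linear functional $\Theta$ of norm $1$ vanishes on $\mathcal N$ and has $\Theta(P_0)=\lambda'$.

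The operator norm of $P$ is the maximum of $\phi(Pz)$ over unit $\phi\in X^*$ and unit $z\in Y$. So the dual unit ball is the convex hull of these functionals, and we can write $\Theta(P)=\sum_jp_j\phi_j(Pz_j)$ as a finite convex combination. Define $Wy=\sum_jp_j\phi_j(y)z_j$, which obeys the required norm bound. If $\zeta\in Y^*$ vanishes on $X$, then the operator $\zeta(\cdot)y$ lies in $\mathcal N$, so $\zeta(Wy)=\Theta(\zeta(\cdot)y)=0$. Thus $W$ maps into $X$. Finally $\tr W=\tr(P_0W)=\Theta(P_0)=\lambda'$.
\end{proof}

The following sampling fact, proved in the appendix, keeps the databases small.

\begin{fact}\label{fact:sample}
Let $\dim X=d$ and $0<\eps\le1/10$. For every finitely supported distribution on functionals $\phi$ of norm $1$, there are $M=O_\eps(d^3\log(2d))$ nonzero functionals $q_j$ such that $\sum_j\norm{q_j}=1+\eps$ and $\E|\phi(y)|\le\sum_j|q_j(y)|$ for all $y$.
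\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Theorem~\ref{thm:proj} gives $\sigma(X)\le\lambda(X)$. For the converse, take $W$ from Lemma~\ref{lem:dual} and the $q_j$ from Fact~\ref{fact:sample}. Then $\norm W\le1$, so in Lemma~\ref{lem:trace} we have $\Lambda\ge(1-2\eps)\lambda(X)$ and $\Gamma=O_\eps(d^4\log(2d))$. Hence $\sigma_n(X)\ge(1-14\eps)\lambda(X)$ once $n/d^5$ exceeds a constant depending only on $\eps$. Rescaling $\eps$ gives the second claim, and letting $\eps\to0$ gives $\sigma(X)\ge\lambda(X)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lp}}

For $\ell_p^d$, only $O(d)$ functionals are needed. This is a standard form of the Euclidean sections of $\ell_1$ \cite{Sch81}, and we prove it in the appendix.

\begin{fact}\label{fact:signs}
For every $d$ there are $M=O(d)$ vectors $q_j\in\{-1,1\}^d$ such that $\sum_j|\langle q_j,y\rangle|\ge\frac M3\norm y_2$ for all $y\in\R^d$.
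\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
The upper bound $\sqrt d$ follows from Theorem~\ref{thm:proj} and Fact~\ref{fact:proj}. For the other upper bound, let $p'=\max\{p,1+1/\log d\}$. Then $p'\le2$, $1/(p'-1)=\theta$, and $\norm y_{p'}\le\norm y_p\le2\norm y_{p'}$. A database that is good in $\ell_p$ is therefore good in $\ell_{p'}$. So the scheme of Theorem~\ref{thm:free} for $\ell_{p'}^d$ is a scheme for $\ell_p^d$, with stretch at most $60(\theta n)^{1/3}$.

For the lower bound, take the $q_j$ of Fact~\ref{fact:signs} and $W=\frac M3d^{1/2-1/p}I$. The hypothesis of Lemma~\ref{lem:trace} holds because $\norm y_p\le d^{1/p-1/2}\norm y_2$. Here $s=Md^{1-1/p}$, so $\Lambda=\sqrt d/3$ and $\Gamma=O(d^{3/2})$. With $\eps=1/24$ we get, for an absolute constant $C_1$,
\[
\sigma_n(\ell_p^d)\ge\sqrt d/6\qquad\text{whenever }n\ge C_1d^{3/2}\log^2(2d).
\]
If $d'\le d$, then $\sigma_n(\ell_p^{d'})\le\sigma_n(\ell_p^d)$, since we can pad $f$ with zeros and drop the extra coordinates of $g$. Apply the displayed bound to $d'=\min\{d,\lfloor c_1(n/\log^2n)^{2/3}\rfloor\}$, for a small absolute constant $c_1$. If $d'=0$, use $\sigma_n\ge1$ instead.
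\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

We use the following standard facts about expanders \cite{HLW06}. For every large even $N$ there is a $3$-regular graph on $N$ vertices whose diameter and average distance are both $\Theta(\log N)$, and on which every $\ell_1$-valued map $F$ satisfies
\begin{equation}\label{eq:poincare}
\E_{v,w}\norm{F(v)-F(w)}_1\le C_2\max_{vw\text{ an edge}}\norm{F(v)-F(w)}_1 .
\end{equation}
Here $v,w$ on the left are independent and uniform, and $C_2$ is an absolute constant.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
The upper bound is part of Theorem~\ref{thm:free}. For the lower bound we may assume that $n$ is large. Fix $\eps=1/10$. Take an expander $G$ as above whose diameter $B$ satisfies $B=\Omega(n)$ and $B\le n/(2C_\eps)$, and put $h=\sqrt{B/\log B}$. Let $X$ be $\R^{V(G)}$ with the norm
\[
\norm y=\max\Big\{\frac h2\norm y_1,\ \max_{v}\Big|\sum_wy_w\dist(v,w)\Big|\Big\}.
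\]
Then $\frac h2\norm y_1\le\norm y\le B\norm y_1$. Let $\psi(v)$ be the standard basis vector of $v$. We have $\norm{\psi(v)}\le B$, and $\norm{\psi(v)-\psi(w)}=\max\{h,\dist(v,w)\}$ for $v\ne w$.

For $L>\sigma_n(X)$, let $\bar g$ be given by Theorem~\ref{thm:transfer}. Across an edge it changes by at most $2L$ in $X$, and so by at most $4L/h$ in $\ell_1$. By \eqref{eq:poincare},
\[
\Omega(B)\le\E_{v,w}\norm{\psi(v)-\psi(w)}\le2C_\eps Lh\log B+\frac{4C_2BL}h=O\big(L\sqrt{B\log B}\big).
\]
Hence $L=\Omega(\sqrt{n/\log n})$.
\end{proof}

\begin{remark}
The lower bounds never use locality, and all individuals have the same parameter $\Delta$. They therefore apply to every Lipschitz extension of $f$ from $\cF$, however it is computed. Exactness is used only at the roots, so allowing an additive error on good databases merely adds that error to the last bound of Theorem~\ref{thm:transfer}. Since $B=\Theta(n)$ above, and $\tau=1$ for $\ell_p^d$, the lower bounds of Theorems~\ref{thm:lp} and~\ref{thm:any} persist when $g$ may err by $cn\Delta$ on good databases, for a small constant $c$. For comparison, the constant function $f(\emptyset)$ errs by at most $n\Delta$.
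\end{remark}

\section{Future Directions}\label{sec:future}

Logarithmic gaps remain in Theorems~\ref{thm:lp} and~\ref{thm:any}. In our lower bounds, one logarithm comes from choosing among the roots, and the other from reducing the degree of the lattice. We also do not know the optimal dependence on $n$ for $\ell_p$ with $2<p<\infty$.

Our hard instances have few records, but each record is a very long string. It would be interesting to know whether smaller stretch is possible when the records come from a domain of size polynomial in $n$.

Finally, like the general algorithm of \cite{CD20}, our schemes may query $f$ on every subset of the input. Efficient preprocessing for linear regression, which Cummings and Durfee single out, is not addressed here. Our results show that constant stretch for such a function in high dimension would have to use its specific structure, whatever the running time.

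\appendix
\section{Omitted Proofs}\label{app}

\subsection{Omitted proofs from Section~\ref{sec:transfer}}

\begin{proof}[Proof of Fact~\ref{fact:cover}]
Form the graph on $V(G)\times\F_2^{E(G)}$ in which $(v,\xi)$ is joined to $(w,\xi+\mathbf 1_e)$ for each edge $e=vw$. Each of its components is a finite connected cover of $G$. A cycle in it projects to a closed non-backtracking walk in $G$ that uses every edge an even number of times. The edges of this walk contain a cycle of $G$, and each is used at least twice. So the girth at least doubles, and we iterate.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:color}]
Color the edges independently and uniformly. Reveal the edges of a subtree with $t\le T$ edges one at a time. Each repeats an earlier color with conditional probability at most $T/n$. So the bad event that there are more than $\eps t$ repeats has probability at most $2^t(T/n)^{\eps t}\le66^{-t}$.

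We apply the general Lov\'asz Local Lemma \cite{AS16}, giving this event the weight $33^{-t}$. The event is mutually independent of the events of all edge-disjoint subtrees. The line graph has maximum degree at most $4$, so each edge lies in at most $(4e)^s\le11^s$ subtrees with $s$ edges. The weights of the subtrees through one edge therefore sum to at most $\sum_{s\ge1}3^{-s}=1/2$. Hence the product of $(1-\text{weight})$ over all subtrees sharing an edge with the given one is at least $2^{-t}$. Since $66^{-t}=33^{-t}2^{-t}$, the local lemma gives a coloring with no bad event.
\end{proof}

\subsection{Omitted proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Fact~\ref{fact:sample}]
Let $\alpha=\eps/(3d)$, and take an $\alpha$-net of the unit sphere of $X$ with at most $(3/\alpha)^d$ points. By Hoeffding's inequality and a union bound, there are $M_0=O(d\alpha^{-2}\log(3/\alpha))$ samples $\phi_j$ such that $\frac1{M_0}\sum_j|\phi_j(y)|\ge\E|\phi(y)|-\alpha$ on the net. Both averages are $1$-Lipschitz and homogeneous in $y$. So for all $y$,
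\[
\E|\phi(y)|\le\frac1{M_0}\sum_j|\phi_j(y)|+3\alpha\norm y .
\]
The coordinate functionals $b_1,\dots,b_d$ of an Auerbach basis have norm $1$ and satisfy $\norm y\le\sum_i|b_i(y)|$. Take as the $q_j$ the functionals $\phi_j/M_0$ together with the functionals $3\alpha b_i$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:signs}]
Choose the $q_j$ independently and uniformly, and consider the seminorm $F(y)=\frac1M\sum_j|\langle q_j,y\rangle|$. For a Euclidean unit vector $y$, the variable $|\langle q_j,y\rangle|$ is subgaussian with an absolute constant. By Khintchine's inequality its mean lies in $[1/\sqrt2,1]$. So $F(y)\in[0.6,1.1]$ except with probability $2e^{-\Omega(M)}$. When $M$ is a large enough constant multiple of $d$, this holds with positive probability at every point of a $0.1$-net of the sphere with at most $30^d$ points. The maximum $F_{\max}$ over the sphere then satisfies $F_{\max}\le1.1+0.1F_{\max}$, so $F_{\max}<1.25$. The minimum is at least $0.6-0.125>1/3$.
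\end{proof}

\end{document}
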